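# Feasibility Guaranteed Control Barrier Function Programs for Analytic Systems: When the Recursion of Feasibility Constraints Terminates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program (QP) with control barrier function (CBF) constraints can be protected against infeasibility by adding a feasibility constraint. That constraint may need one of its own, and the recursion has no evident end. We study it for analytic systems on a compact region, with a given fallback control whose safety is decided within a bounded time $T$. With sufficiently large, linearly growing gains, the recursion terminates and retains any prescribed compact set of states from which the fallback is strictly safe. We characterize the gain profiles that achieve this for all such systems. Among power laws only linear growth does, and equal gains fail. If the constraint values along the fallback are bounded in a complex strip of half-width $\rho$, then at a fixed margin the optimal worst-case depth is of order $e^{\pi T/(2\rho)}$. Finally, for finite-horizon problems with analytic data and a compact safe set, no fallback has to be supplied. Finitely many control-dependent constraints, once satisfied initially, keep every QP feasible, and they admit every trajectory with a prescribed safety margin.

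## I. Introduction

Control barrier functions convert state constraints into constraints that are linear in the control, so a safe input can be computed from a QP [3]. This is the basis of the OCBF method, in which automated vehicles track optimal trajectories through conflict areas [4]. The safety guarantee lasts only while the QP has a solution, and under control bounds it may not.

Xiao, Belta and Cassandras [2] write the compatibility of a CBF constraint with the control bounds as a new state constraint and enforce it by another CBF. They observe that this step can be repeated, but with no bound on the number of iterations, and they give sufficient conditions that avoid the repetition. For traffic merging, Xu, Xiao and Cassandras [1] stop the process by choosing equal gains and deriving a control-dependent feasibility constraint. Their argument uses the special form of the merging constraints, and they ask for an extension to arbitrary optimal control problems. High-order CBFs [5] and input-constrained CBFs [6] use related recursions. There too, validity of the last function is a hypothesis to be checked.

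A second family of methods predicts the future. Backup CBFs [7], [8] integrate a fallback trajectory and its sensitivity online, which gives a continuum of constraints. Their regularity and reduction to finitely many constraints are studied in [9], and a discrete-time version for automated vehicles is given in [10]. Predictive safety filters solve a nonlinear program at each step [11]. Truncated Taylor CBFs avoid integration but look only a few sampling periods ahead [12].

These works leave open whether differentiation alone can guarantee feasibility for a general nonlinear system, and how much must be given up. We answer this for the recursion of [1], [2] with the maximizing control replaced by a fixed fallback. The two recursions coincide whenever the fallback is a maximizer, as full braking is in [1]. The key fact is that, with suitable gains $k_j$, the $j$th feasibility constraint approximates the safety constraint at the future time $\sum_{i<j}1/k_i$. For analytic data we prove the following.

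1. If the safety of the fallback is decided in bounded time on a compact region, the recursion terminates for suitable gains. It retains any given compact set of states that are strictly safe under the fallback (Theorem 1).
2. One explicit condition on the gain profile is necessary and sufficient for this to hold for all such systems (Theorem 2).
3. Under a quantitative analyticity bound and a fixed margin, the recursion attains the least worst-case derivative order possible, up to a factor depending on the margin (Theorem 3).
4. For a fixed finite horizon and a compact safe set, control-dependent feasibility constraints exist without any given fallback or restriction on relative degree (Theorem 4).

Several ingredients have precedents. For linear systems, finite determination of admissible sets and the use of Euler steps in set invariance are classical [13], [14]. Products of first-order differential operators occur in the Hirschman–Widder inversion theory [15]. The exponent $\pi/(2\rho)$ is the known rate at which analytic continuation along a strip loses accuracy [16]. The use of a fallback to certify feasibility comes from [7], [8], and carrying a plan of future inputs comes from predictive control.

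Section II defines the recursion, and Section III shows what its termination guarantees. Section IV contains the four theorems. Section V applies them to vehicle following, and Section VI concludes.

## II. Problem Formulation and Approach

Consider the system

$$\dot x=f(x)+g(x)u,\qquad x\in X,\quad u\in U, \tag{1}$$

where $X\subset\mathbb R^n$ is open and $U$ is a compact convex polytope. Vector inequalities are understood componentwise.

**Safety constraints.** We require $b(x)\ge0$, where $b:X\to\mathbb R^q$, and write $S=\{x\in X:b(x)\ge0\}$.

**Operating region.** Feasibility is required while the state is in a compact set $Z\subset X$, which plays the role of the control zone in [1]. If $S$ is compact, one may take $Z=S$.

**Fallback control.** A feedback $\bar u$ with $\bar u(Z)\subset U$ is given until Section IV-D. Let $F=f+g\bar u$, let $\Phi_t$ be its flow, and put $h_x(t)=b(\Phi_t(x))$.

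**Assumption 1.** The maps $f,g,b,\bar u$ are real analytic on $X$.

This covers polynomial and trigonometric models with a constant or analytically saturated fallback.

**The recursion.** Let $\psi_0=b$. The CBF constraint for $\psi_j\ge0$ with gain $k_j>0$ is

$$L_f\psi_j+L_g\psi_j\,u+k_j\psi_j\ge0. \tag{2}$$

The feasibility constraint of [1], [2] asks that (2) hold at the most favorable vertex of $U$. We ask that it hold at $u=\bar u(x)$. After division by $k_j$, this is the constraint $\psi_{j+1}\ge0$, where

$$\psi_{j+1}=\psi_j+\frac1{k_j}L_F\psi_j. \tag{3}$$

Thus (2) is equivalent to

$$L_g\psi_j\,(u-\bar u)+k_j\psi_{j+1}\ge0. \tag{4}$$

For $N\ge1$ define

$$C_N=\{x\in Z:\psi_j(x)\ge0\text{ for }0\le j<N\},$$

and define $O_N$ in the same way with strict inequalities. The recursion **terminates at depth $N$** if $\psi_N\ge0$ on $C_N$, so that the next feasibility constraint is redundant. It terminates *strictly* if $\psi_N>0$ on $C_N$.

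An empty $C_N$ gives termination for free. The problem is to choose gains for which the recursion terminates and $C_N$ is large.

## III. CBF Controller with Recursive Feasibility Constraints

Given a reference control $u_{\rm ref}$, the controller solves

$$\min_{u\in U}\ \tfrac12\|u-u_{\rm ref}\|^2\quad\text{subject to (2) for }0\le j<N. \tag{5}$$

A relaxed Lyapunov constraint may be added without affecting feasibility.

**Lemma 1.** *Suppose that the data are smooth and the recursion terminates at depth $N$.*

*(a) The QP (5) is feasible on $C_N$. A trajectory that starts in $C_N$ and satisfies the constraints of (5) almost everywhere is safe, and it lies in $C_N$ whenever it lies in $Z$.*

*(b) A fallback trajectory that starts in $O_N$ stays in $O_N$ as long as it stays in $Z$. If $Z=S$, it stays in $O_N$ forever.*

*(c) Suppose $\psi_N\ge\mu>0$ on $C_N$, and let $\mu_j=j\mu/N$. Replace the right side of (2) by $k_j\mu_{j+1}$, and replace $C_N$ by $C_N^\mu=\{x\in Z:\psi_j\ge\mu_j,\ j<N\}$. There is $\Delta>0$ such that (a) holds when the QP is solved only at sampling times in $Z$ and its solution is held for at most $\Delta$.*

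**Proof:** (a) On $C_N$ we have $\psi_1,\dots,\psi_N\ge0$, so $\bar u$ satisfies (4). Constraint (2) makes $e^{k_jt}\psi_j$ nondecreasing, which preserves $\psi_j\ge0$.

(b) While the fallback trajectory is in $C_N$, (3) gives $\dot\psi_j\ge-k_j\psi_j$ for $j<N$. Hence there is no first time at which a component of some $\psi_j$ vanishes. If $Z=S$, the trajectory cannot leave the compact set $Z$ without a component of $\psi_0$ vanishing.

(c) On $C_N^\mu$, the left side of (2) at $\bar u$ equals $k_j\psi_{j+1}\ge k_j\mu_{j+1}$, so the QP is feasible. By compactness, choose $\Delta$ so that, from any state in $Z$ and under any constant input in $U$, the trajectory exists for time $\Delta$ and this left side changes by at most $k_j\mu/N$. Then $\dot\psi_j+k_j(\psi_j-\mu_j)\ge0$ throughout the holding interval, which preserves $\psi_j\ge\mu_j$. ∎

Since $C_N$ is compact, part (c) applies whenever termination is strict.

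## IV. Feasibility Guaranteed Control

Put $\tau_j=1/k_j$ and $t_j=\sum_{i<j}\tau_i$. Let $D=d/dt$ and $P_j(D)=\prod_{i<j}(1+\tau_iD)$. Since $h_x^{(m)}(0)=L_F^mb(x)$, we have

$$\psi_j(x)=P_j(D)h_x(0). \tag{6}$$

Let $\tau_{(1)}\ge\dots\ge\tau_{(N)}$ be the numbers $\tau_0,\dots,\tau_{N-1}$ in decreasing order, and define

$$\omega_N=\max_{1\le m\le N}m\,\tau_{(m)}.$$

This quantity is nondecreasing in $N$ and bounds every $\tau_j$ with $j<N$.

### A. Termination of the Recursion

The operator $P_N(D)$ consists of $N$ explicit Euler steps, each of which loses a derivative. The next lemma shows that $\omega_N$ controls the total error, however large $N$ is.

**Lemma 2.** *Let $h$ be a smooth scalar function with $|h^{(m)}|\le M\,m!/\rho^m$ on $[0,t_N]$ for all $m\ge0$. If $\omega_N\le\rho/\pi$, then*

$$|P_N(D)h(0)-h(t_N)|\le4M(\omega_N/\rho)^2.$$

**Proof:** Taylor's formula gives

$$(1+\tau D)h(t)=h(t+\tau)-\int_0^\tau(\tau-\sigma)h''(t+\sigma)\,d\sigma.$$

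Applying it to every factor, we obtain

$$P_N(D)h(0)=\sum_{J}(-1)^{|J|}\int h^{(2|J|)}\Big(\sum_{j\notin J}\tau_j+\sum_{j\in J}\sigma_j\Big)\prod_{j\in J}(\tau_j-\sigma_j)\,d\sigma_j,$$

where $J$ runs over the subsets of $\{0,\dots,N-1\}$ and $0\le\sigma_j\le\tau_j$. Every argument lies in $[0,t_N]$, and the term $J=\emptyset$ is $h(t_N)$. The terms with $|J|=m$ contribute at most

$$M\,\frac{(2m)!}{2^m\rho^{2m}}\;e_m(\tau_0^2,\dots,\tau_{N-1}^2),$$

where $e_m$ is the elementary symmetric polynomial of degree $m$.

Now $\tau_{(i)}\le\omega_N/i$ and $\prod_{i\ge1}(1+z^2/i^2)=\sinh(\pi z)/(\pi z)$. Therefore $e_m\le(\pi\omega_N)^{2m}/(2m+1)!$. With $\beta=\pi^2\omega_N^2/(2\rho^2)\le1/2$, the error is at most

$$M\sum_{m\ge1}\frac{\beta^m}{2m+1}\le\frac{2M\beta}{3}\le4M(\omega_N/\rho)^2.\qquad∎$$

**Assumption 2.** There is $T>0$ such that every $x\in Z$ satisfies one of the following:

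- (a) some component of $h_x(t)$ is negative for some $t\in[0,T]$;
- (b) the fallback trajectory exists on $[0,T]$, $h_x\ge0$ on $[0,T]$, and $h_x(T)>0$.

In words, a fallback maneuver that is safe for time $T$ ends strictly inside the constraints. Let $V$ be the set of states satisfying (b), and let $V^\circ\subset V$ be those with $h_x>0$ on $[0,T]$.

If $Z=S$, then $V$ is exactly the set from which the fallback is safe forever. Indeed, a trajectory from $V$ could first exit $S$ only at a time $t\ge T$, and (b) applied at $\Phi_{t-T}(x)$ excludes this.

We write the gains as $k_j=s\kappa_j$, with a fixed positive *profile* $(\kappa_j)$ and a scale $s>0$. The numbers $H_N=st_N$ and $W_N=s\omega_N$ depend only on the profile:

$$H_N=\sum_{j<N}\frac1{\kappa_j},\qquad W_N=\sup_{r>0}\frac{\#\{j<N:\kappa_j\le r\}}{r}.$$

The relevant condition is

$$W_N/H_N\to0\quad\text{as }N\to\infty. \tag{7}$$

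It forces $H_N\to\infty$, because $W_N\ge W_1>0$. It holds for $\kappa_j=j+1$, where $W_N=1$ and $H_N\sim\log N$.

**Theorem 1.** *Let Assumptions 1 and 2 and condition (7) hold, and let $K\subset V^\circ$ be compact. Let $N=N(s)$ be the least integer with $t_N\ge T$. For all sufficiently large $s$:*

*(i) the recursion terminates strictly at depth $N$;*

*(ii) $K\subset O_N$, and at each state in $K$ every $u\in U$ satisfies all the constraints (2), $j<N$, strictly.*

**Proof:** As $s\to\infty$ we have $N\to\infty$. Also $T\le t_N<T+\omega_N$ and $\omega_N=(W_N/H_N)\,t_N$. Hence (7) gives $\omega_N\to0$ and $t_N\to T$.

The map $(t,y)\mapsto h_y(t)$ is analytic on its open domain. On any compact set $[0,t^*]\times Q$ in that domain, the components of $h_y$ and of $\partial h_y/\partial y$ therefore satisfy the derivative bounds of Lemma 2 with common constants. By (6) and Lemma 2,

$$\psi_j(y)-h_y(t_j)\to0,\qquad\frac{\partial\psi_j}{\partial y}(y)-\frac{\partial h_y}{\partial y}(t_j)\to0, \tag{8}$$

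uniformly over $y\in Q$ and over $j\le N$ with $t_j\le t^*$.

(i) Fix $x\in Z$. In case (a), continuity gives $t^*<T$ and a compact neighborhood $Q$ of $x$ on which one component of $h_y(t^*)$ is negative. Let $j$ be the largest index with $t_j\le t^*$. Then $j<N$ and $t^*-t_j<\omega_N$. By (8), that component of $\psi_j$ is negative on $Q$ for large $s$, so $Q\cap C_N=\emptyset$.

In case (b), there are $t^*>T$ and a compact neighborhood $Q$ of $x$ such that $h_y>0$ on $[T,t^*]$ for $y\in Q$. By (8), $\psi_N>0$ on $Q$ for large $s$.

Finitely many of these neighborhoods cover $Z$, which proves (i).

(ii) There are $t^*>T$ and $\eta>0$ with $h_y\ge2\eta$ on $[0,t^*]$ for all $y\in K$. By (8), for large $s$ and all $j\le N$, we have $\psi_j\ge\eta$ on $K$. Moreover, $L_g\psi_j(u-\bar u)$ is bounded on $K\times U$ independently of $s$ and $j$. Since $k_j\ge1/\omega_N\to\infty$ for $j<N$, (4) holds strictly. ∎

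Together with Lemma 1, this gives a QP that is safe and feasible in $Z$ and does not alter any admissible reference control on $K$. By strictness, the same is true of the sampled controller when $\mu$ is small.

Neither assumption can simply be dropped.

**Proposition 1.** *(a) There is a problem with $C^\infty$ data satisfying Assumption 2 for which no choice of gains gives termination.*

*(b) Let Assumption 1 hold with $Z=S$. Suppose $b>0$ on the set $\Lambda$ of states whose fallback trajectory lies in $S$ for all $t\in\mathbb R$. For $k_j=s(j+1)$ with $s$ sufficiently large, termination implies Assumption 2.*

**Proof:** (a) Take $\dot x=1$, $Z=[-1,1]$, and a smooth $b$ with $b=1$ on $(-\infty,0]$ and $b(1)<0$. Assumption 2 holds with $T=2$. We have $\psi_j(-1)=1$ for every $j$, so termination would contradict Lemma 1(b).

(b) The set $\Lambda$ is compact and invariant, so the bounds of Lemma 2 hold for $h_x$ on $[0,\infty)$, uniformly in $x\in\Lambda$. Since $\omega_N=1/s$, for large $s$ the open set $O_N$ contains $\Lambda$ for every $N$.

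Suppose the recursion terminates at depth $N$. For large $T$, every trajectory that stays in $S$ on $[0,T]$ is in $O_N$ at time $T/2$. Otherwise these midpoints would accumulate at a point of $\Lambda\setminus O_N$. Lemma 1(b) then gives $h_x(T)>0$. ∎

### B. The Gains That Guarantee Termination

Call a profile **complete** if, for every problem satisfying Assumptions 1 and 2, every compact $K\subset V^\circ$ and all sufficiently large $s$, the recursion terminates at some depth $N$ with $K\subset C_N$.

The counterexamples below have $g=0$. They therefore apply equally if (3) is defined by maximizing over $U$, as in [2], or by minimizing, as in [6], with linear class $\mathcal K$ functions.

**Lemma 3.** *For every $\lambda>0$ there is a planar problem satisfying Assumptions 1 and 2, with $Z=S$ and $V^\circ$ an open annulus, that has the following property. For any positive gains, if the recursion terminates at depth $N$ and $C_N$ has nonempty interior, then $\omega_N\le\lambda$ and $t_N>1/4$.*

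**Proof:** Use polar coordinates on $X=\mathbb R^2\setminus\{0\}$, and let $\dot r=1-r$, $\dot\theta=1$. For a parameter $0<\alpha\le1/3$, take the two constraints

$$b^1=\frac{\sinh\alpha}{\cosh\alpha-\cos\theta}=\sum_{l\in\mathbb Z}e^{-\alpha|l|}e^{\mathrm il\theta},\qquad b^2=-(r-\tfrac12)(r-\tfrac32)(r-2)(r-3).$$

Then $S$ consists of the annuli $\frac12\le r\le\frac32$ and $2\le r\le3$. Trajectories from the first move into its interior. Trajectories from the second leave $S$ before time 1. So Assumption 2 holds with $T=1$, and $V^\circ=\{\frac12<r<\frac32\}$.

The component $\psi_j^1$ depends only on $\theta$ and has mean 1. The component $\psi_j^2$ depends only on $r$ and equals $1/2$ at $r=1$. Thus neither analytic function vanishes identically. Since $C_N$ has interior, $O_N$ contains a point $(r_0,\theta_0)$.

By Lemma 1(b), the trajectory of this point stays in $O_N$, and it passes through every angle. Termination gives $\psi_N^1(\theta)\ge0$ for all $\theta$. The Fourier coefficients of a nonnegative function are bounded in modulus by its mean. Those of $\psi_N^1$ are $e^{-\alpha|l|}P_N(\mathrm il)$, so

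$$\prod_{j<N}(1+l^2\tau_j^2)\le e^{2\alpha l},\qquad l=1,2,\dots$$

Taking $l=1$ gives $\tau_j\le1$. Taking $l=\lceil1/\tau_{(m)}\rceil\le2/\tau_{(m)}$ gives $2^m\le e^{4\alpha/\tau_{(m)}}$. Hence $\omega_N\le4\alpha/\log2\le6\alpha$.

The function $t\mapsto b^2(1+\frac32e^{-t})$ is analytic, positive on $[0,1/4]$, and independent of $\alpha$. By Lemma 2 there is an absolute constant $\lambda_0>0$ such that $\omega_N\le\lambda_0$ and $t_N\le1/4$ imply $\psi_j^2(5/2)>0$ for all $j<N$.

Fix $\alpha=\min\{1/3,\lambda/6,\lambda_0/6\}$, so that $\omega_N\le\min\{\lambda,\lambda_0\}$. If $t_N\le1/4$, then $(5/2,\theta_0)\in O_N$. Its trajectory leaves $S$, contradicting Lemma 1(b). ∎

**Theorem 2.** *A profile is complete if and only if it satisfies (7).*

*If $\inf_NW_N/H_N>0$, there is a planar problem as in Lemma 3 for which no scale $s>0$ gives termination with a set $C_N$ of nonempty interior. This is the case for $\kappa_j=(j+1)^p$ whenever $p\ge0$ and $p\ne1$.*

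**Proof:** Sufficiency of (7) is Theorem 1. Conversely, let the profile be complete and fix $\lambda>0$. Apply completeness to the problem of Lemma 3, with $K$ a closed disc in $V^\circ$. For every large $s$ there is then an $N$ with $W_N\le\lambda s$ and $H_N>s/4$. In particular, $H_m\to\infty$.

For large $m$ choose $s=4H_m$. The corresponding $N$ exceeds $m$, so $W_m\le W_N\le4\lambda H_m$. Since $\lambda$ is arbitrary, (7) follows.

Suppose next that $W_N\ge\gamma H_N$ for all $N$, with $\gamma>0$. Then $\omega_N\ge\gamma t_N$ at every scale. This is incompatible with the conclusion of Lemma 3 for $\lambda=\gamma/4$.

Finally, if $0\le p<1$, then $W_N=N^{1-p}$ and $H_N\le N^{1-p}/(1-p)$. If $p>1$, then $W_N=1$ and $H_N$ is bounded. ∎

Equal gains, which simplify the algebra in [1], are the case $p=0$. Making them large does not repair the failure.

### C. The Optimal Number of Constraints

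Fix $T,\rho>0$ and $0<\varepsilon\le1/4$, and put $c=\pi/(2\rho)$. Let $\mathcal P(T,\rho,\varepsilon)$ be the class of problems that satisfy Assumption 1 and, for every $x\in Z$, the following two conditions.

- The fallback trajectory exists for all $t\ge0$. Each component of $h_x$ extends holomorphically to $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,\infty))<\rho\}$ with modulus at most 1.
- Either some component of $h_x$ is at most $-\varepsilon$ somewhere in $[0,T]$, or $h_x\ge\varepsilon$ on $[T,\infty)$.

Write $V_\varepsilon=\{x\in Z:h_x\ge\varepsilon\text{ on }[0,\infty)\}$. To obtain the exact exponent, we need a version of Lemma 2 for gains of slope $c$.

**Lemma 4.** *Let $h$ be holomorphic on $\Omega$ with $|h|\le1$. Let $k_j=c(a+j)$ for an integer $a\ge18$, and let $t_j'=c^{-1}\log(1+j/a)$. Then, for all $j\ge0$,*

$$|P_j(D)h(0)-h(t_j')|\le5/\sqrt a.$$

**Proof:** The map $t(z)=-c^{-1}\log(1-z)$ sends the unit disc into $\Omega$. Indeed, $|\operatorname{Im}t|<\rho$ always. If $\operatorname{Re}t<0$, then $1<|1-z|<2$ and $|\arg(1-z)|<\pi/3$, which gives $c|t|<\pi/2$. Thus $G(z)=h(t(z))$ is holomorphic and bounded by 1 on the disc.

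The functions $G_j(z)=(1-z)^{-a-j}(P_j(D)h)(t(z))$ satisfy $G_j'=(a+j)G_{j+1}$. Consequently,

$$(1-z)^{-a}G(z)=\sum_{j\ge0}\binom{a+j-1}{j}P_j(D)h(0)\,z^j. \tag{9}$$

The case $j=0$ of the lemma is trivial. For $j\ge1$ put $r=j/(a+j)$, so that $G(r)=h(t_j')$, and set

$$\chi(\theta)=\Big(\frac{1-r}{1-re^{\mathrm i\theta}}\Big)^a,\qquad p=\binom{a+j-1}{j}r^j(1-r)^a.$$

Apply Cauchy's formula on $|z|=r$ to (9), and to the same identity with $h=1$. This gives

$$p\,\big|P_j(D)h(0)-G(r)\big|\le\frac1{2\pi}\int_{-\pi}^{\pi}|G(re^{\mathrm i\theta})-G(r)|\,|\chi(\theta)|\,d\theta. \tag{10}$$

The Schwarz–Pick lemma bounds the first factor of the integrand by $2r|\theta|/(1-r)$. Also $|\chi(\theta)|\le(1+\gamma\theta^2)^{-a/2}$ with $\gamma=4r/(\pi^2(1-r)^2)$. Since $\int_{\mathbb R}|\theta|(1+\gamma\theta^2)^{-a/2}d\theta=2/(\gamma(a-2))$, the right side of (10) is at most $\pi(1-r)/(2(a-2))$.

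For $0<j<m$ and $r=j/m$, we use the standard bound [17, Ch. 10, Lemma 7]

$$\binom mj r^j(1-r)^{m-j}\ge\big(8mr(1-r)\big)^{-1/2}.$$

With $m=a+j$ and $\binom{m-1}{j}=(1-r)\binom mj$, it yields $p\ge(1-r)/\sqrt{8ar}$. The error is therefore at most $\pi\sqrt{2a}/(a-2)\le5/\sqrt a$. ∎

**Theorem 3.** *(i) Let $a=\lceil36/\varepsilon^2\rceil$ and $k_j=c(a+j)$. For every problem in $\mathcal P(T,\rho,\varepsilon)$, the recursion terminates strictly at depth $N=\lceil ae^{cT}\rceil$, and $V_\varepsilon\subset C_N$.*

*(ii) Let $N_0=\lfloor e^{cT}/16\rfloor\ge1$. There is a problem in $\mathcal P(T,\rho,\varepsilon)$ with two states in $Z$ at which all derivatives of $f,g,b,\bar u$ of order less than $N_0$ agree. One state is in $V_\varepsilon$. From the other, every admissible control violates safety by time $T$.*

**Proof:** (i) The times $t_0',\dots,t_{N-1}'$ start at 0, end beyond $T$, and have gaps at most $1/(ca)$. Cauchy's estimate bounds each component of $h_x'$ by $1/\rho$ on $[0,\infty)$, so it changes $h_x$ by less than $1/a$ across a gap.

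If a component of $h_x$ is at most $-\varepsilon$ somewhere in $[0,T]$, then by Lemma 4 that component of some $\psi_j(x)$, $j<N$, is at most $-\varepsilon+5/\sqrt a+1/a<0$. So $x\notin C_N$. Otherwise $\psi_N(x)\ge\varepsilon-5/\sqrt a>0$. On $V_\varepsilon$, this last bound holds for every $\psi_j$.

(ii) Take $\dot x_1=u\in[1,2]$, $\dot x_2=0$, $\bar u=1$, $Z=[0,T]\times\{0,1\}$, and

$$b(x)=\tfrac13-\tfrac23\,x_2\tanh^{N_0}(cx_1/2).$$

Since $|\tanh z|<1$ for $|\operatorname{Im}z|<\pi/4$, we have $|h_x|\le1$ on $\Omega$. If $x_2=0$, then $h_x=1/3$. If $x_2=1$, then $h_x(T)\le-1/4$, because

$$\tanh^{N_0}(cT/2)\ge1-2N_0e^{-cT}\ge7/8.$$

So the problem belongs to the class. The function $b-1/3$ vanishes to order $N_0$ on $x_1=0$, and $f,g,\bar u$ are constant. The states $(0,0)$ and $(0,1)$ are as required. ∎

By (ii), any test that uses only derivatives of order below $N_0$ and accepts $V_\varepsilon$ also accepts a state from which a violation is unavoidable. This limitation applies to high-order, input-constrained and Taylor-based CBFs alike. The recursion (3) matches it up to a factor $O(\varepsilon^{-2})$, independent of $T$ and $\rho$.

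### D. Control-Dependent Feasibility Constraints

We now remove the given fallback and Assumption 2. Consider (1) on a fixed horizon $[0,T_f]$, with constraints $b(x,t)\ge0$ and any cost.

**Assumption 3.** The maps $f,g$ are analytic on $X$, the map $b$ is analytic on $X\times\mathbb R$, and $\Sigma=\{(x,t):0\le t\le T_f,\ b(x,t)\ge0\}$ is compact.

Terminal inequalities $b_f(x(T_f))\ge0$ with analytic $b_f$ are included. Write them as $b_f(x)+\ell_f(T_f-t)\ge0$, where $\ell_f$ bounds $|\dot b_f|$ on $\Sigma\times U$.

The controller carries a *plan* $w=(w_0,\dots,w_m)\in U^{m+1}$ of future control values. It updates the plan by $\dot w=\nu-w$, where $\nu\in U^{m+1}$ is an additional decision variable. Given $\varepsilon,\delta>0$, put $\eta=\varepsilon/3$ and $T'=T_f+\delta$, and define

$$\bar u(t,w)=\sum_{i=0}^m\binom mi\Big(\frac t{T'}\Big)^i\Big(1-\frac t{T'}\Big)^{m-i}w_i,$$

$$\psi_0=b-\eta+\eta e^{(t-T_f)/\delta},\qquad\psi_{j+1}=\psi_j+\frac{T'-t}{s(j+1)}\Big(\frac{\partial\psi_j}{\partial t}+\frac{\partial\psi_j}{\partial x}(f+g\bar u)\Big).$$

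The constraints of the QP are $(u,\nu)\in U^{m+2}$ and

$$\frac{\partial\psi_j}{\partial t}+\frac{\partial\psi_j}{\partial x}(f+gu)+\frac{\partial\psi_j}{\partial w}(\nu-w)+\frac{s(j+1)}{T'-t}\,\psi_j\ge0,\qquad0\le j<N. \tag{11}$$

They are linear in $(u,\nu)$. Define $C_N$ as before, with $Z=\Sigma\times U^{m+1}$.

**Theorem 4.** *Under Assumption 3, for every $\varepsilon>0$ there are $\delta,m,s,N$ with the following properties.*

*(i) The QP is feasible on $C_N$. Every trajectory that starts in $C_N$ and satisfies its constraints stays in $C_N$, and satisfies $b\ge0$, until time $T_f$.*

*(ii) Let $x^*$ be any trajectory on $[0,T_f]$ with a measurable control $u^*(t)\in U$ and $b(x^*(t),t)\ge\varepsilon$ throughout. There is a constant plan $w$ such that $(x^*(t),t,w)\in C_N$ and $(u^*(t),w)$ satisfies (11) for all $t\in[0,T_f]$.*

**Proof:** *Step 1: the extended system.* By compactness there are $\delta_0,\ell>0$ such that every admissible trajectory starting in $\Sigma$ exists for time $\delta_0$, with each component of $\dot b$ bounded by $\ell$ in modulus. Fix $\delta<\min\{\delta_0,\eta/\ell\}$.

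For $y=(x,t,w)$, introduce a new time $\sigma$ by

$$\frac{dy}{d\sigma}=(T'-t)\,\big(f(x)+g(x)u,\ 1,\ \nu-w\big).$$

This is an analytic control-affine system. Take the safety function $\psi_0$ and the fallback $(u,\nu)=(\bar u(t,w),w)$, which is admissible for $0\le t\le T'$ and $w\in U^{m+1}$. The functions $\psi_j$ and the constraints (11) are then exactly (3) and (2) for $k_j=s(j+1)$. For $t\le T_f$ we have $b-\eta\le\psi_0\le b$.

*Step 2: Assumption 2 holds with $T=\log(2T'/\delta)$.* Along a fallback trajectory from $Z$ with initial clock value $t^0$, we have $t(\sigma)=T'-(T'-t^0)e^{-\sigma}$. Thus $T_f<t(T)<T'$.

Suppose no component of $\psi_0$ becomes negative while $t\le T_f$. Then $(x,t)$ remains in the compact set $\Sigma$, so the trajectory reaches $t=T_f$. It continues up to $T'$, and for $T_f<t<T'$,

$$\psi_0\ge b(x(T_f),T_f)+(\eta/\delta-\ell)(t-T_f)>0. \tag{12}$$

This is alternative (b).

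Let $K$ be the set of points of $Z$ whose fallback trajectory exists and satisfies $b\ge2\eta$ until $t=T_f$. These trajectories lie in the compact set $\Sigma\times U^{m+1}$, so continuous dependence shows that $K$ is compact. By (12), $K\subset V^\circ$.

*Step 3: choice of $m$.* Extend $u^*$ to $[0,T']$ by a constant in $U$. Let $w_i\in U$ be its average on $[iT'/(m+1),(i+1)T'/(m+1)]$. Then $\int_0^t\bar u$ is the Bernstein polynomial of degree $m+1$ of the Lipschitz function $\int_0^tu^*$, as one checks by differentiating it. The usual variance estimate for Bernstein polynomials gives

$$\sup_{0\le t\le T'}\Big\|\int_0^t(\bar u-u^*)\Big\|\le\frac{T'\max_{u\in U}\|u\|}{2\sqrt{m+1}}. \tag{13}$$

Let $\xi$ be the trajectory under $\bar u(\cdot,w)$ with $\xi(t^0)=x^*(t^0)$. Then

$$\xi(t)-x^*(t)=\int_{t^0}^t\big[f(\xi)-f(x^*)+(g(\xi)-g(x^*))\bar u\big]+\int_{t^0}^tg(x^*)(\bar u-u^*).$$

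The function $g(x^*(\cdot))$ is bounded and Lipschitz, with constants independent of $x^*$. Integration by parts and (13) show that the last integral is $O(m^{-1/2})$. Gronwall's inequality on a compact neighborhood of $\Sigma$ then shows that, for large $m$, $\xi$ exists on $[t^0,T_f]$ and $\|\xi-x^*\|=O(m^{-1/2})$. The bound is uniform in $x^*$ and $t^0$. We may therefore fix one $m$ such that $(x^*(t^0),t^0,w)\in K$ for all of them.

*Step 4: choice of $s$ and $N$.* Apply Theorem 1 to the extended system and $K$. Theorem 1(ii) proves (ii). For (i), use Lemma 1(a). The trajectory remains in $Z$ until $T_f$, because $w$ stays in $U^{m+1}$ by convexity and $\psi_0\ge0$ implies $b\ge0$. ∎

Fix an initial state and any cost. The infimum of the cost over the trajectories admitted by (11), including the choice of initial plan, lies between the optimal values for $b\ge0$ and for $b\ge\varepsilon$. Lemma 1(c) also gives a sampled implementation, since $d\sigma\le dt/\delta$ on the horizon.

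Theorem 4 does not say that the myopic QP selects an optimal trajectory. It also requires an initial plan in $C_N$, and finding one is in general a nonconvex problem.

## V. Examples

### A. Rear-End Safety Constraint

In [1], let $z$ be the gap, $v$ the speed of the follower, $v_p$ the speed of its predecessor, and $\varphi>0$ the reaction time. The constraint is $b=z-\varphi v-d_0$ for a constant $d_0$. Let both vehicles use $u_{\min}$ as the fallback. Then

$$h_x(t)=b+t\,b_\eta,\qquad\psi_j=b+t_j\,b_\eta,\qquad b_\eta=v_p-v-\varphi u_{\min}.$$

The function $k_0\psi_1$ is the feasibility constraint $b_F$ of [1], and $b_\eta$ is the function from which the candidate function is built there. If $t_j\to\infty$, then $\psi_j/t_j\to b_\eta$, and the conditions $\psi_j\ge0$ for all $j$ are equivalent to $b\ge0$ and $b_\eta\ge0$. The construction of [1] is thus the limit of the recursion. It has a closed form because $h_x$ is affine in time.

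### B. Vehicle Following with Nonlinear Resistance

Keep the same constraint, and let

$$\dot z=v_p-v,\qquad\dot v=u-R(v),\qquad u\in[u_{\min},u_{\max}],$$

where $v_p>0$ is constant and $R$ is analytic. Take $\bar u=u_{\min}$ and any compact $Z$ on which $0\le v\le v_{\max}$. Suppose that, for some $d>0$, the braking trajectories from $Z$ exist and satisfy $\dot v\le-d$ up to $T=v_{\max}/d$.

At time $T$ we have $v\le0$, so $h_x'(T)=v_p-v-\varphi\dot v>0$. Hence $h_x\ge0$ on $[0,T]$ forces $h_x(T)>0$, and Assumption 2 holds.

Let $E(t)=\partial v(t)/\partial v(0)$, which is positive. Then

$$\frac{\partial h_x(t)}{\partial v(0)}=-\int_0^tE-\varphi E(t)<0.$$

By (8), for a profile satisfying (7) and large $s$, we have $L_g\psi_j<0$ on $Z$ for all $j\le N$. So $u_{\min}$ maximizes every constraint, and (3) is exactly the recursion proposed in [2]. By Theorem 1 it terminates.

The scalar comparison principle gives $b(x(t))\le h_x(t)$ for every admissible control. Thus $V^\circ$ consists of all states in $Z$ from which *some* control is strictly safe on $[0,T]$. The terminated recursion retains any prescribed compact subset of them.

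## VI. Conclusion

For analytic systems with a fallback whose safety is decided in bounded time, the recursion of feasibility constraints terminates on a compact region under suitable gains, with arbitrarily little loss of strictly safe states. Condition (7) identifies exactly the gain profiles that always achieve this. For finite-horizon analytic problems with a compact safe set, the same mechanism gives control-dependent feasibility constraints of the kind sought in [1].

The worst-case depth is exponential in $T/\rho$. Theorem 3 shows that no construction based on derivatives at the current state avoids this, so long horizons require additional structure or numerical prediction. We have not treated disturbances, or the nonsmooth recursion that arises when the maximizing control switches with the state.

## References

[1] K. Xu, W. Xiao, and C. G. Cassandras, "Feasibility guaranteed traffic merging control using control barrier functions," arXiv:2203.04348, 2022.

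[2] W. Xiao, C. Belta, and C. G. Cassandras, "Sufficient conditions for feasibility of optimal control problems using control barrier functions," *Automatica*, vol. 135, 2022.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[4] W. Xiao, C. G. Cassandras, and C. Belta, "Bridging the gap between optimal trajectory planning and safety-critical control with applications to autonomous vehicles," *Automatica*, vol. 129, 2021.

[5] W. Xiao and C. Belta, "Control barrier functions for systems with high relative degree," in *Proc. IEEE Conf. Decision and Control*, pp. 474–479, 2019.

[6] D. R. Agrawal and D. Panagou, "Safe control synthesis via input constrained control barrier functions," arXiv:2104.01704, 2021.

[7] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, 2020.

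[8] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," arXiv:2104.11332, 2021.

[9] M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, "Safety filtering with an infinite number of constraints," arXiv:2604.15477, 2026.

[10] J. Xu, Y. Sayed, and B. Alrifaee, "Safeguarding multi-agent reinforcement learning for connected and automated vehicles with recursively feasible control barrier functions," arXiv:2611.04957, 2026.

[11] K. P. Wabersich and M. N. Zeilinger, "A predictive safety filter for learning-based control of constrained nonlinear dynamical systems," *Automatica*, vol. 129, 2021.

[12] J. Xu and B. Alrifaee, "TTCBF: A truncated Taylor control barrier function for high-order safety constraints," arXiv:2601.15196, 2026.

[13] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: The theory and application of maximal output admissible sets," *IEEE Trans. Automatic Control*, vol. 36, no. 9, pp. 1008–1020, 1991.

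[14] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, pp. 1747–1767, 1999.

[15] I. I. Hirschman and D. V. Widder, *The Convolution Transform*. Princeton University Press, 1955.

[16] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numerical Mathematics*, vol. 60, 2020.

[17] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.
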